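# Decomposing a Reversible Context-Free Grammar into Groups and Noncounting Automata Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the structure of a context-free grammar, that is, its set of unlabelled parse trees, can be assembled from reversible and noncounting parts. For automata on words, the Krohn–Rhodes theorem always provides such a decomposition, with groups as the reversible parts. We show that it is undecidable whether the structure of a given reversible context-free grammar is recognized by a cascade of noncounting tree automata and finite groups that multiply from left to right. The problem stays undecidable if information may also flow down the tree, and if we also admit all nondeterministic tree-walking automata and all tree automata whose context monoids omit one fixed finite group. If all reversible tree automata are admitted as well, some invertible grammar still has no decomposition. The proof also shows that it is undecidable whether a regular tree language is accepted by a nondeterministic tree-walking automaton.

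## 1 Introduction

We study the problem of building the structure of a context-free grammar from simple components. Two kinds of simple structure come from grammatical inference. One is that of the *reversible* grammars, which Sakakibara learns from positive structural examples [Sak92]. The other is that of the *noncounting* grammars [CGM78]. The preliminary version of [Sak92] closes by asking for a comparison of the two. Since every context-free language has a reversible grammar [Sak92], the comparison has to concern structures rather than sets of sentences.

For words, the two notions complement each other exactly: every finite automaton is simulated by a cascade of groups and noncounting automata [KR65]. Finding a counterpart for trees is a major goal of the algebraic theory of tree languages [BSW12]. Some grammars behave as the word case suggests. In the reversible grammar

$$E\to EE\mid OO\mid a,\qquad O\to EO\mid OE\mid b,$$

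the nonterminal at a node is the product of the leaves below it in the group of order two. In general, however, the binary productions of a reversible grammar only form a partial Latin square, which need not lie in a group. One may hope to overcome this by alternating many groups with many noncounting automata. We prove the following.

**(1)** *Decomposability into groups and noncounting automata is undecidable, even for reversible grammars.* In particular, some reversible grammars have no such decomposition. The result is insensitive to the choice of "easy" components. For any fixed finite group $H$, we may admit all tree automata whose context monoids do not involve $H$. This covers any finite collection of automata, and also all automata with solvable context monoids. We may further admit all nondeterministic tree-walking automata, and let information pass both up and down the tree.

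**(2)** *Arbitrary reversible components do not restore the decomposition theorem.* For each $H$ we give an invertible grammar that has no decomposition even when all reversible tree automata are added to the components in (1).

**(3)** *Acceptance by a nondeterministic tree-walking automaton is an undecidable property of regular tree languages.* This holds already for complements of structures of reversible grammars.

## 2 Preliminaries

Trees are finite, ordered and labelled by a ranked alphabet. A *pattern* is a tree in which some leaves are holes $\square$. A *context* is a pattern with one hole. We write $C[t]$ for substitution and $C^n$ for the $n$-fold composition of a context.

A *skeleton* is a tree whose leaves are terminals and whose internal nodes carry the symbol $\sigma$. For a context-free grammar $G$, let $K(G)$ be the set of skeletons of its parse trees. The grammar is *invertible* if each right-hand side determines its left-hand side. It is *reset-free* if productions $A\to\alpha B\beta$ and $A\to\alpha C\beta$ with nonterminals $B,C$ force $B=C$. It is *reversible* if it has both properties.

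A *tree automaton* has a finite set of states and an $n$-ary operation $\delta_f$ on states for each symbol $f$ of rank $n$. It assigns a state to every tree. The maps that contexts induce on states form its *context monoid*. We use the following kinds of automata.

- An automaton is *noncounting* if all subgroups of its context monoid are trivial. It is *$H$-free*, for a finite group $H$, if no such subgroup maps onto $H$.
- An *OR automaton* has states $0,1$, and each $\delta_f$ is the disjunction of its arguments or the constant $1$. It is noncounting.
- A *group automaton* has a finite group as its states, and $\delta_f(q_1,\dots,q_n)=g_0q_1g_1\cdots q_ng_n$ with constants $g_i$ depending on $f$.
- A *reversible automaton* may have a sink $\bot$, which is the result of every operation having $\bot$ as an argument. Changing exactly one argument of an operation changes the result, unless that result is $\bot$.
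- A *walking automaton* is given by a finite set $Q$ and, for each symbol of rank $n$, a finite directed graph containing $n+1$ disjoint copies of $Q$, called *ports*. Gluing child ports to top ports gives a graph for each tree. The state of the tree is the reachability relation on its top port.

The language of a nondeterministic tree-walking automaton [BC08] is determined by the states of a walking automaton. Take for $Q$ the states in which an edge can be crossed, together with the direction of crossing. A test of the child number is simulated by a step up and back, and runs are made to end at the root.

A group automaton can also be regarded as a walking automaton. Represent $g$ by the edges $(h,\mathrm{in})\to(hg,\mathrm{out})$ for all group elements $h$.

We use one undecidability result.

**Slobodskoi's theorem** ([Slo81]; see [BW15, Theorem 2.1]). *There is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word has a nontrivial image in some finite quotient of $\Gamma$.*

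## 3 Structural Decomposition

An automaton $A$ *relabels* a tree as follows. The symbol at each node is extended by the states of the node's children and by the map induced by the context above the node.

A *two-way cascade* is a sequence $A_1,\dots,A_n$ in which each automaton works over the alphabet produced by its predecessor. Let $\lambda_i(t)$ be the tree $t$ after the first $i$ relabellings. The two-way cascade *recognizes* a tree language if membership of $t$ depends only on the root label of $\lambda_n(t)$. It is a *cascade* if the operations of its components ignore the context maps. This is the usual bottom-up cascade product. A *decomposition* of a grammar $G$ is a cascade or two-way cascade recognizing $K(G)$.

Every reversible grammar has a decomposition into a noncounting automaton and a reversible automaton. The first has the root symbol as its state, and so tells each node which terminals are among its children. The second gives all leaves one common state and computes the nonterminal at each internal node, or $\bot$ if there is none.

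## 4 Grammars of Tables

Fix a nonabelian finite simple group $H$. A *table* is a finite set $T$ with a partial product, elements $1\ne z$, and a set $I\subseteq T\setminus\{1\}$ of *letters* with $z\in I$, such that:

- **(T1)** For all $p\in T$, $1p=p1=p$, the product $zp=pz$ is defined, and $z(zp)=p$.
- **(T2)** For every letter $x$, $xx=1$ and $x(zx)=z$.
- **(T3)** $T$ contains a copy of $H$, with identity $1$ and all its products, whose involutions are letters.

A *term* is built from $I\cup\{1\}$ by a binary product. Its *value* is computed in $T$ and may be undefined.

A table is *cancellative* if $pq=pr$ or $qp=rp$ implies $q=r$ whenever the products are defined. It is *embeddable* if it is a subset of a finite group, with the group product defined exactly when its result lies in $T$.

A *finite model* of $T$ is a map $\varphi$ from $I\cup\{1\}$ to a finite group such that, for every term of value $1$, the images of its leaves multiply from left to right to the identity. The table is *collapsing* if $\varphi(z)=1$ in every finite model.

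The grammar $G_T$ has nonterminals $T$, start symbol $1$, and the productions

$$p\to q\,r\quad(qr=p),\qquad x\to\mathsf a_x\quad(x\in I\cup\{1\}),$$

$$y\to\mathsf b_{xy}\,x\,\mathsf c_{xy},\qquad 1\to\mathsf b_{xy}\,1\,\mathsf c_{xy}\qquad(x,y\in I).$$

The sans-serif symbols are distinct terminals. This grammar is invertible, and it is reversible when $T$ is cancellative. The *value* of a skeleton is the unique nonterminal deriving it, if there is one. We identify terms with skeletons by $x\mapsto\sigma(\mathsf a_x)$ and $s\cdot t\mapsto\sigma(s,t)$. A term or skeleton is *central* if its value is $1$ or $z$.

We repeatedly use the fact that two embeddings of a group in a finite group $F$ become conjugate in $\mathrm{Sym}(F)$. Indeed, they give free actions on $F$ with equally many orbits.

**Proposition 1.** *From a word $w$ in the generators of $\Gamma$, one can compute a finite list of cancellative tables with the following property. If $w$ is nontrivial in some finite quotient of $\Gamma$, one of the tables is embeddable. Otherwise all of them are collapsing.*

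*Proof.* Write $[g,h]=ghg^{-1}h^{-1}$. Add generators $a,t,z$ to the presentation of $\Gamma$, and the relator $[t,[a,w]]z$. For each generator $y\neq z$, replace $y$ by $y'y''$ and $y^{-1}$ by $y''y'$. Let $J$ consist of $z$ and all the symbols $y',y''$. Let $\mathcal R$ consist of the rewritten relators and the words $xx$ for $x\in J$, and let $\ell$ be its total length.

List all cancellative tables with at most $2|H|(\ell+1)$ elements that admit a map $J\to I\cup\{1\}$, fixing $z$, under which every word of $\mathcal R$, bracketed from the right, has value $1$.

A finite model of a listed table satisfies $\mathcal R$. It therefore gives a homomorphism from $\Gamma$ to a finite group, in which $w=1$ implies $z=1$. This proves the second assertion.

Now suppose that $w\ne1$ in a finite quotient $F_0$. We enlarge $F_0$ three times.

1. In the wreath product $F_1=\mathbb Z_2\wr F_0$, let $a$ generate one coordinate. Then $v=[a,w]$ is a product of two distinct commuting involutions, so it is an involution.
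2. Let $F_2=F_1\times\langle z\rangle$ with $z$ of order two. Choose $t\in\mathrm{Sym}(F_2)$ with $tvt^{-1}=vz$ and $tzt^{-1}=z$. In $F_3=\langle F_2,t\rangle$, the element $z=[t,[a,w]]$ is central.
3. Let $F$ be the centralizer of $z$ in $\mathrm{Sym}(F_3)$. For $y\in F_3$, identify each orbit of the abelian group $\langle y,z\rangle$ with that group, and let $\iota$ be inversion on each orbit. Then $\iota\in F$ and $\iota^2=(y\iota)^2=1$. Put $y'=y\iota$ and $y''=\iota$.

Thus $\mathcal R$ holds in $F$, where $z$ is a central involution. Let $T_0$ be the set of values of suffixes of words in $\mathcal R$, including the empty suffix. Take the subset $(T_0\cup zT_0)\times H$ of $F\times H$, with its involutions as letters. It is an embeddable table on the list. ∎

**Proposition 2.** *If $T$ is embeddable, then $K(G_T)$ is recognized by a cascade of one group automaton and one OR automaton. Its complement is accepted by a nondeterministic tree-walking automaton.*

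*Proof.* Let $T\subseteq F$. For letters $x,y$, choose $\gamma_{xy}\in\mathrm{Sym}(F)$ with $\gamma_{xy}x\gamma_{xy}^{-1}=y$, and choose distinct integers $k_{xy}\ge2$. In $\mathrm{Sym}(F)\times\mathbb Z_m$, with $m$ large, assign

$$\mathsf a_x\mapsto(x,1),\qquad\mathsf b_{xy}\mapsto(\gamma_{xy},k_{xy}),\qquad\mathsf c_{xy}\mapsto(\gamma_{xy}^{-1},-k_{xy}).$$

An internal node multiplies the states of its children, and a unary node also subtracts $1$ from the second coordinate. A skeleton of value $p$ gets the state $(p,0)$. So all terminals and nonterminals are represented by distinct states.

Call an internal node *legal* if the states of its children spell a right-hand side. By induction, a skeleton lies in $K(G_T)$ exactly when all its internal nodes are legal and its root state is $(1,0)$. An OR automaton detects an illegal node.

The *shape* of an internal node records which children are internal and which terminals the other children carry. Consider a lowest illegal node. Either no production has its shape, or its state is not the left-hand side of any production of that shape. For binary nodes this uses that every group product lying in $T$ is defined in $T$. Conversely, either defect excludes membership in $K(G_T)$.

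A tree-walking automaton computes the root state $g$ by a depth-first traversal, and accepts if $g\neq(1,0)$. In a second traversal it guesses an internal node, reads its shape and skips its subtree. It stores the products $g'$ and $g''$ accumulated before and after the skip. The state of the node is $g'^{-1}gg''^{-1}$, so the automaton can accept when the node has a defect. ∎

## 5 Condition for Indecomposability

Fix a table $T$. Suppose that we choose a tree over the alphabet of an automaton $A$ for each element of $I\cup\{1\}$, and a two-hole pattern for the product. Substituting these into terms turns $A$ into an automaton on terms. A direct product of finitely many automata obtained in this way is *derived* from $A$.

**Condition 1.** Every automaton derived from $A$ assigns the same state to some term of value $1$ and some term whose value is a letter.

We show that no number of components satisfying this condition can recognize $K(G_T)$. The first step is a variant of the pattern lemma of [BC06, BC08].

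**Lemma 3.** *Let $\equiv$ be an equivalence on skeletal patterns that is compatible with substitution and has finitely many classes of contexts. There are a context $e$, a skeleton $O$ and a two-hole pattern $\square\circ\square$ such that:*

1. *$e$ preserves values, $O$ has value $1$, and $s\circ t$ has the value of $s\cdot t$;*
2. *$e^2\equiv e$, $e[O]\equiv O$, $e[e[\square]\circ e[\square]]\equiv\square\circ\square$, and $O\circ\square\equiv\square\circ O\equiv e$;*
3. *for central $s$, each of $s\circ\square$ and $\square\circ s$ has a positive power equivalent to $e$.*

*The same holds with terms in place of skeletons throughout.*

*Proof.* Let $M$ be the finite semigroup of classes generated by the contexts $s\cdot\square$ and $\square\cdot s$ with $s$ central. A composition of these contexts either preserves all values or multiplies them all by $z$. Let $e$ be the square of a composition representing an idempotent in the minimal ideal of $M$. Then $e$ preserves values and $eMe$ is a group.

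Put $m(s,t)=e[e[s]\cdot e[t]]$. Let $\alpha,\beta$ be positive powers of $m(\square,1)$ and $m(1,\square)$ that represent their respective inverses in $eMe$. Define

$$s\circ t=m(\alpha[s],\beta[t]),\qquad O=m(1,1).$$

Assertion 1 and the first three equivalences in assertion 2 are immediate. Since $\beta[O]\equiv e[1]$, we have $\square\circ O\equiv m(\alpha[\square],1)\equiv e$. Symmetrically, $O\circ\square\equiv e$. The contexts in assertion 3 belong to the finite group $eMe$. ∎

**Proposition 4.** *A two-way cascade whose components all satisfy Condition 1 does not recognize $K(G_T)$.*

*Proof.* Call skeletons $s,s'$ *$i$-alike* if, for every context $C$, each non-hole node of $C$ has the same label in $\lambda_i(C[s])$ and $\lambda_i(C[s'])$. We show that for every $i$ there are $i$-alike skeletons $s_1,s_x$ of values $1$ and $x$, for some letter $x$. This suffices. At the last stage, $1\cdot s_1\in K(G_T)$ and $1\cdot s_x\notin K(G_T)$ then have the same root label.

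The case $i=0$ is trivial. Suppose that $s_1,s_x$ are $i$-alike.

The label of a marked node in $\lambda_i(t)$ can be computed by a tree automaton, because the relabellings can be guessed and checked locally. Let $B$ be the minimal deterministic automaton doing so, with a dummy output on trees that do not have exactly one mark. By minimality, $s_1$ and $s_x$ have the same state in $B$. Apply Lemma 3, taking unmarked patterns as equivalent when they induce the same function on the states of $B$.

For a letter $y$, the skeletons

$$u=\sigma(\mathsf b_{xy},s_1,\mathsf c_{xy}),\qquad u'=\sigma(\mathsf b_{xy},s_x,\mathsf c_{xy})$$

are equivalent and have values $1$ and $y$. Choose $n\ge1$ with $(u\circ\square)^n\equiv e$, and put $t_y=u'\circ(u\circ\square)^{n-1}[O]$. Then $t_y$ has value $y$ and $t_y\equiv O$. Put $t_1=O$.

For a term $s$, let $h(s)$ result from replacing each leaf $y$ by the *block* $t_y$ and each product by the *block* $\circ$. The map $h$ preserves values, and $h(s)\equiv O$ for all $s$.

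Consider a block in $C[e[h(s)]]$. The subtrees in its holes are equivalent to $O$, and the context between it and $C$ is equivalent to $e$. So the $\lambda_i$-label of a node of the block depends only on $C$, the kind of block and the position within it. The labels in $C[e]$ do not depend on $s$. Hence

$$\lambda_i(C[e[h(s)]])=C'[h_C(s)],$$

where $C'$ is independent of $s$, and $h_C$ substitutes fixed relabelled copies of the blocks.

There are only finitely many such substitutions $h_C$. Together they define an automaton derived from $A_{i+1}$. Condition 1 gives a term $s$ of value $1$ and a term $s'$ whose value is a letter, such that $h_C(s)$ and $h_C(s')$ have the same $A_{i+1}$-state for every $C$. The next relabelling therefore agrees on $C'$. So $e[h(s)]$ and $e[h(s')]$ are $(i+1)$-alike. ∎

**Proposition 5.** *Every $H$-free automaton satisfies Condition 1.*

*Proof.* The context monoid $M$ of a derived automaton embeds in a direct power of the original context monoid. Since $H$ is simple, the derived automaton is also $H$-free.

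To a word $x_1\cdots x_n$ of involutions of $H$, associate the map induced by $x_1\cdot(x_2\cdots(x_n\cdot\square))$ and the product of the word in $H$. These pairs form a submonoid of $M\times H$. It projects onto $H$, because the involutions generate $H$. Being finite, it has a subgroup $R$ that projects onto $H$.

The kernel of the projection $R\to M$ maps to a normal subgroup of $H$. If that subgroup were trivial, a subgroup of $M$ would map onto $H$. So it is all of $H$. Hence two words induce the same map while their products are $1$ and an involution. Apply their contexts to the term $1$. ∎

**Proposition 6.** *If $T$ has letters $u,x$ with $ux=u$, then every reversible automaton satisfies Condition 1.*

*Proof.* Choose an even $n>0$ such that $(u\cdot\square)^n$ acts idempotently in the derived automaton. The term $s=(u\cdot\square)^n[x]$ has value $1$. In each factor, this context is injective outside the preimage of $\bot$, so it sends each state to itself or to $\bot$. Thus in each factor $s$ has either the state of $x$ or the state $\bot$. The terms $s\cdot s$ and $s\cdot x$, of values $1$ and $x$, therefore have the same state. ∎

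## 6 Walking Automata

**Proposition 7.** *If $T$ is collapsing, then every walking automaton, and in particular every group automaton, satisfies Condition 1.*

An automaton derived from a walking automaton is again a walking automaton, by disjoint union of graphs. So fix a walking automaton on terms. We will extract a finite model of $T$ from it, and conclude that it assigns the same state to two terms of values $1$ and $z$.

### 6.1 Relations of padded patterns

Call patterns equivalent if they have the same reachability relation among their port vertices. Take $e,O,\circ$ from Lemma 3 for terms.

A pattern $p$ is *padded* if $p\equiv e[p[e,\dots,e]]$. Its *relation* is reachability among the ports of $p$ inside the graph of $e[p[e,\dots,e]]$. This relation is reflexive and transitive. The relation of a composite of padded patterns is obtained by gluing the relations of its parts: a path gained through $e$ at a glued port is also available in the neighbouring part. Padded terms with equal relations are equivalent.

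We denote a padded term and its relation on $Q$ by the same symbol. The symbol $X$ always denotes a central padded term, and $Y_x=e[x]$ for a letter $x$. Relations are composed from left to right, and $p\,R\,q\,R'\,r$ abbreviates $p\,R\,q$ and $q\,R'\,r$.

Let $\varepsilon$ be reachability at the middle port of $e^2$. At each port, the relation of a padded pattern contains $\varepsilon$, and that of $e$ equals $\varepsilon$. By Lemma 3(3), the relations of $X\circ\square$ and $\square\circ X$ also equal $\varepsilon$ at each port. Hence so does that of $\circ$.

Let $D$ and $U$ be the relations of $e$ from top to hole and from hole to top. For $\circ$, let $D_i$ lead from the top to hole $i$, let $U_i$ lead from hole $i$ to the top, and let $S_{ij}$ lead from hole $i$ to the other hole $j$. All these relations absorb $\varepsilon$ on both sides. Splitting paths at their first and last visits to a glued port, and using Lemma 3(2) and transitivity, we obtain

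$$DD=D,\quad DD_i=D_iD=D_i\subseteq D,\quad UU=U,\quad UU_i=U_iU=U_i\subseteq U,\tag{1}$$

$$US_{ij}=S_{ij}D=S_{ij},\qquad D_iS_{ij}\subseteq D_j,\qquad S_{ij}U_j\subseteq U_i,\tag{2}$$

$$D\varepsilon U\subseteq\varepsilon,\qquad U\varepsilon D\subseteq\varepsilon,\qquad Y=\varepsilon\cup DYU\ \text{ for every padded term }Y,\tag{3}$$

$$D=D_j\cup D_iOS_{ij},\qquad U=U_i\cup S_{ij}OU_j.\tag{4}$$

The observation about $X\circ\square$ and $\square\circ X$ gives

$$D_iXU_i\subseteq\varepsilon,\qquad S_{ij}XS_{ji}\subseteq\varepsilon.\tag{5}$$

Applying (5) to $O\equiv O\circ O$ gives

$$O=\varepsilon\cup D_1OS_{12}OU_2\cup D_2OS_{21}OU_1.\tag{6}$$

These facts are invariant under exchanging $1$ and $2$, and under reversing all edges. We use (1)–(3) without further mention.

### 6.2 Tracks

A *forward track* is a pair $(a,\bar a)$ of vertices, denoted simply by $a$, with

$$a\,D_1\,a,\qquad a\,O\,\bar a,\qquad\bar a\,S_{12}\,a,\qquad\bar a\,U_2\,\bar a.$$

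It describes a left-to-right depth-first traversal. A *backward track* is defined by exchanging $1$ and $2$.

**Lemma 8.**

1. *If $(p,q)\in O\setminus\varepsilon$, then $p\,D\,a$ and $\bar a\,U\,q$ for some track $a$.*
2. *If $r\,D\,r$ but not $r\,D_2\,r$, then $r\,D\,a\,D\,r$ for a forward track $a$. If $g\,U\,g$ but not $g\,U_1\,g$, then $g\,U\,\bar a\,U\,g$ for a forward track $a$.*

*Proof.* (1) For each pair in $O\setminus\varepsilon$, choose a factorization (6), and call its two $O$-pairs its children. By (2) and (5), neither child lies in $\varepsilon$. By (4), every proper descendant $(p',q')$ of $(p,q)$ satisfies $p\,D\,p'$ and $q'\,U\,q$.

Choose a proper descendant $(a,\bar a)$ in a terminal strongly connected component of the child relation. It is a proper descendant of both of its own children $(p_1,q_1)$ and $(p_2,q_2)$. If its factorization is of the first kind, then

$$a\,D_1\,p_1\,D\,a,\qquad\bar a\,U\,q_1\,S_{12}\,p_2\,D\,a,\qquad\bar a\,U\,q_2\,U_2\,\bar a.$$

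So it is a forward track. The second kind gives a backward track.

(2) By (4), $r\,D_1\,p\,O\,q\,S_{12}\,r$ for some $p,q$. Here $(p,q)\notin\varepsilon$, since $r\,D_2\,r$ fails. Part 1 gives a track $b$ with $r\,D_1\,b$ and $\bar b\,S_{12}\,r$. If $b$ is forward, then $b\,D\,r$ by (4), and we are done.

Suppose that $b$ is backward. From $r\,D_1\,b\,O\,\bar b\,U_1\,\bar b$ and (5), we get $r\,\varepsilon\,\bar b$, hence $r\,S_{12}\,r$. So $r\,D_1\,r$ fails, as it would imply $r\,D_2\,r$.

We can therefore repeat the argument with $1$ and $2$ exchanged. It gives a track $c$ with $r\,D_2\,c$ such that either $c\,D\,r$ or $r\,S_{21}\,r$. The former would imply $r\,D_2\,r$, so the latter holds.

Now $\bar b\,S_{21}\,b\,O\,\bar b\,S_{12}\,r$ gives $\bar b\,\varepsilon\,r$. Thus $b\,D_2\,b\,O\,\bar b\,\varepsilon\,r\,S_{21}\,r$, and $b\,D\,r$ by (4). Then $r\,D\,b\,D_2\,b\,D\,r$, a contradiction.

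The assertion about $g$ follows by reversing all edges and exchanging $1$ and $2$. ∎

**Lemma 9.** *Let $Y$ be a central padded term or some $Y_x$.*

1. *If $p\,D_i\,p\,Y\,q\,U_i\,q$, then $p\,\varepsilon\,q$.*
2. *If $(p,q)\in Y\setminus\varepsilon$, then $p\,D\,a\,Y\,\bar b\,U\,q$ for tracks $a,b$ of the same direction.*

*Proof.* (1) The pair $(p,q)$ lies in $X=Y\circ Y$, which is central by (T1) and (T2). So it lies in $D_iXU_i\subseteq\varepsilon$.

(2) Since $D$ and $U$ are idempotent relations on a finite set, we can write $p\,D\,r\,Y\,g\,U\,q$ with $r\,D\,r$ and $g\,U\,g$. Then $(r,g)\notin\varepsilon$. By Lemma 8(2), $r\,D_1\,r$ or $r\,D_2\,r$; by symmetry assume the former.

Part 1 excludes $g\,U_1\,g$. So $g\,U\,\bar b\,U\,g$ for a forward track $b$, and $g\,U_2\,g$. Part 1 now excludes $r\,D_2\,r$. So $r\,D\,a\,D\,r$ for a forward track $a$. These tracks give the factorization. ∎

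For tracks of any directions, write $a\ge b$ if $a\,O\,\bar b$.

**Lemma 10.**

1. *If $a,b$ have the same direction and $a\ge b$, then $a\,D\,b$ and $\bar a\,U\,\bar b$.*
2. *If they have opposite directions and $a\,Y\,\bar b$, with $Y$ as in Lemma 9, then $a\,\varepsilon\,\bar b$, $\bar a\,\varepsilon\,b$ and $a\ge b$.*
3. *Each of $a\,D\,b$, $\bar a\,U\,\bar b$, $\bar a\,\varepsilon\,b$ and $\bar a\,S_{ij}\,b$ implies $a\ge b$.*
4. *The relation $\ge$ is a preorder.*

*Proof.* In (1) and (2), let $a$ be forward. For (1), apply (4) to $a\,D_1\,a\,O\,\bar b\,S_{12}\,b$ and to $\bar a\,S_{12}\,a\,O\,\bar b\,U_2\,\bar b$. For (2), Lemma 9(1) gives $a\,\varepsilon\,\bar b$. Then $a\ge b$, and $\bar a\,S_{12}\,a\,\varepsilon\,\bar b\,S_{21}\,b$ gives $\bar a\,\varepsilon\,b$.

The first three cases of (3) follow from $DOU\subseteq O$ and the transitivity of $O$. Let $\bar a\,S_{12}\,b$. If $a$ is forward, then $a\,D\,b$ by (4). If $a$ is backward, then $\bar a\,S_{21}\,a\,O\,\bar a\,S_{12}\,b$ gives $\bar a\,\varepsilon\,b$. The case $S_{21}$ is symmetric.

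For (4), reflexivity is part of the definition of a track. If $a\ge b\ge c$, parts 1 and 2 give $\bar b\,U\,\bar c$ or $\bar b\,\varepsilon\,c$. In either case $a\,O\,\bar c$. ∎

Write $a\xrightarrow{Y}b$ if $a,b$ have the same direction and $a\,Y\,\bar b$. Within one direction, this relation absorbs $\ge$ on both sides. For forward tracks, the definition of a track gives

$$a\xrightarrow{Y}b\xrightarrow{Y'}c\quad\Longrightarrow\quad a\xrightarrow{Y\circ Y'}c.\tag{7}$$

For backward tracks the same holds with $Y'\circ Y$.

### 6.3 Permutations of tracks

A *class* is an equivalence class of tracks of one direction under mutual $\ge$. We use the same symbol for a track and its class. We need the following elementary fact. If $f,g$ are permutations of a finite poset and $af\ge ag$ for all $a$, then $f=g$. To see this, sum the numbers of elements below $af$ and below $ag$.

**Lemma 11.** *For each central $X$ and each direction, there is an order automorphism $\pi_X$ of the classes such that $a\xrightarrow{X}b$ if and only if $a\pi_X\ge b$.*

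*Proof.* Consider forward tracks. Let $R=D_2\cup D_1XS_{12}$ be the top-to-hole relation of $X\circ\square$. If $a\xrightarrow{X}b$, then $a\,R\,b$. Conversely, $a\,R\,b\,O\,\bar b\,U_2\,\bar b$ is a path in $X\circ O\equiv X$.

Because $X\circ\square$ has relation $\varepsilon$ at each port, Lemma 3(3) gives $R^n=D$ for some $n\ge2$. Also $RD=DR=R$. Put $R'=R^{n-1}$.

For each $r$ with $r\,D\,r$, choose $s$ with $r\,R\,s\,R'\,r$. Then $s\,D\,s$, and $r\,R\,q$ is equivalent to $s\,D\,q$ for every $q$. For two such choices, $r_1\,D\,r_2$ is equivalent to $s_1\,D\,s_2$. So $r\mapsto s$ induces an automorphism $\pi$ of the finite poset of these vertices modulo mutual $D$.

By Lemma 10, the forward classes form a subposet. A class $s$ outside it satisfies $s\,D_2\,s$ by Lemma 8(2). Hence $s\,R\,s$, so $s\pi$ is comparable with $s$ and must equal it. Thus $\pi$ permutes the forward classes. ∎

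By (7) and the elementary fact, $\pi_X\pi_{X'}=\pi_{X\circ X'}$ on forward classes. On backward classes the order is reversed. So in each direction the $\pi_X$ form a group. Call a class *moving* if some $\pi_X$ moves it. Comparable classes in one orbit are equal, and therefore

$$\text{if $a$ is moving and $b$ is in its orbit, then }(a,\bar b)\notin\varepsilon.\tag{8}$$

Otherwise $a\xrightarrow{X}b$, and thus $a\pi_X=b$, would hold for every $X$.

The main difficulty is to obtain a permutation for a single letter, since a nondeterministic run may skip or revisit leaves.

**Lemma 12.** *For each letter $x$ and each direction, there is a permutation $\tau_x$ of the moving classes with $a\xrightarrow{Y_x}a\tau_x$.*

*Proof.* Put $Y=Y_x$ and $\theta=\pi_{Y\circ Y}$. A *walk* is a sequence of tracks joined by steps $\ge$ or $\xrightarrow{Y}$. Its *weight* is the number of forward $Y$-steps minus the number of backward ones. Choose an even $N>0$ such that $\theta^{N/2}$ is the identity in both directions.

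*A walk from $a$ to $b$ of weight divisible by $N$ implies $a\ge b$.* Suppose that it contains $c\xrightarrow{Y}d\ge c'\xrightarrow{Y}d'$ with the two $Y$-steps in opposite directions. Lemma 10(2) gives $\bar d\,\varepsilon\,c'$, hence $c\,Y\,\bar d'$, hence $c\ge d'$. After cancelling all such pairs, the remaining $Y$-steps have one direction and their number is divisible by $N$. Pairing them by (7) and applying Lemma 11 proves the assertion.

If a walk is part of a closed walk, going round that closed walk $N$ times gives a return walk of opposite weight modulo $N$. This has two consequences.

- (i) If a step $a\ge b$ lies on a closed walk, then $b\ge a$.
- (ii) If steps $a\xrightarrow{Y}b$ and $a'\xrightarrow{Y}b'$ lie on closed walks and $b,b'$ are in one class, then $a,a'$ are in one class.

*Existence of steps.* Let $a$ be forward and moving, and let $a'$ be a track in $a\theta$. There is a path from $a$ to $\bar a'$ in $Y\circ Y$. By (8) it uses a pair from $Y\setminus\varepsilon$. Between consecutive such pairs it follows $\varepsilon$, $S_{12}$ or $S_{21}$. Factor these pairs by Lemma 9(2) and apply Lemma 10(3). This yields a walk

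$$a\ge b_1\xrightarrow{Y}c_1\ge\cdots\ge b_m\xrightarrow{Y}c_m\ge a',\qquad\text{with }a\,D\,b_1\text{ and }\bar c_m\,U\,\bar a'.$$

Repeating the construction along the cycle of $\theta$ closes the walk. By (i), $b_1\ge a$ and $a'\ge c_m$.

If $b_1$ were backward, Lemma 10(2) would give $a\,D\,b_1\,\varepsilon\,\bar a\,U\,\bar a$, contrary to (8). If $c_m$ were backward, we would get $a'\,D\,a'\,\varepsilon\,\bar c_m\,U\,\bar a'$, again contrary to (8). So both are forward.

Since $\theta$ permutes the moving classes, we can now choose for every moving forward class $a$ two steps

$$c(a)\xrightarrow{Y}a\xrightarrow{Y}b(a),$$

each lying on a closed walk. In particular, there is a walk from $b(a)$ to $c(a)$. By (ii), the map $a\mapsto b(a)$ is injective. It remains to show that $b(a)$ is moving.

*The successor is moving.* If $a_1,a_2$ lie in the orbit of $a$, then $a_1\xrightarrow{X}a_2$ for some $X$. The term $W=Y\circ(X\circ Y)$ is central by (T2). By (7),

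$$c(a_1)\pi_W\ge b(a_2).\tag{9}$$

Suppose that $b(a)$ is not moving. Then (9) gives $c(a_1)\ge b(a)$ for every $a_1$ in the orbit. For $a_1=a$, this step lies on a closed walk, so $c(a)=b(a)$ by (i). Thus $c(a)$ is not moving either, and (9) gives $c(a)\ge b(a_1)$. We obtain

$$c(a_1)\ge b(a)\ge b(a_1).$$

There is a walk from $b(a_1)$ back to $c(a_1)$, so (i) gives $b(a)=b(a_1)$. Injectivity now makes the orbit of $a$ a single class, a contradiction.

Put $a\tau_x=b(a)$. The backward case is symmetric. ∎

*Proof of Proposition 7.* Regard $\pi_X$ and $\tau_x$ as elements of one finite group: the symmetric group on the moving forward classes times the opposite of the symmetric group on the moving backward classes.

Suppose that a central term $X$ is built by $\circ$ from terms $Y_x$ and central padded terms. Let $\rho$ be the left-to-right product of the corresponding elements $\tau$ and $\pi$. By (7), $a\pi_X\ge a\rho$ for every moving $a$. Hence $\pi_X=\rho$. In particular, $\pi_{Y_z}=\tau_z$.

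Let $\Pi$ be the subgroup of all $\pi_X$ with $X$ of value $1$. The terms $Y_x\circ(X\circ Y_x)$ show that $\tau_x\Pi\tau_x\subseteq\Pi$. So $\tau_x^2\in\Pi$, and $\tau_x$ normalizes $\Pi$.

Given a term of value $1$, replace its products by $\circ$, its letters $x$ by $Y_x$, and its leaves $1$ by $O$. This shows that the product of the $\tau_x$ along its leaves belongs to $\Pi$. Therefore $x\mapsto\tau_x\Pi$, $1\mapsto\Pi$ is a finite model of $T$ in the normalizer of $\Pi$ modulo $\Pi$.

Since $T$ is collapsing, $\tau_z\in\Pi$. Thus some $X$ of value $1$ has $\pi_X=\pi_{Y_z}$ on the moving classes, and hence on all classes. By Lemmas 11 and 9(2), $X$ and $Y_z$ have the same relation. So they have the same state. ∎

## 7 Undecidability

**Theorem 13.** *Let $H_0$ be a finite group. Let $\mathcal E$ be a class of tree automata that contains the OR automata and whose members are each $H_0$-free or walking. It is undecidable, given a reversible context-free grammar $G$, whether $K(G)$ is recognized by a cascade of group automata and members of $\mathcal E$. The same holds for two-way cascades. In particular, $\mathcal E$ may be the class of noncounting automata.*

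*Proof.* Take for $H$ a nonabelian simple alternating group containing $H_0$. Every $H_0$-free automaton is $H$-free. Given $w$, form the reversible grammars $G_T$ for the tables of Proposition 1.

If $w$ is nontrivial in a finite quotient of $\Gamma$, one of these grammars has a cascade of the required kind by Proposition 2. Otherwise none has even a two-way cascade, by Propositions 4, 5 and 7. A decision procedure would therefore contradict Slobodskoi's theorem. ∎

**Theorem 14.** *For every finite group $H_0$ there is an invertible context-free grammar $G$ such that $K(G)$ is recognized by no two-way cascade of reversible automata, $H_0$-free automata and walking automata.*

*Proof.* Choose $H$ as above. Let $T=\mathbb Z_2^3\times H$, where $z,x,u$ generate $\mathbb Z_2^3$, and take all involutions as letters. Put $y=xz$. Change two entries of the group table by setting $ux=uy=u$. Conditions (T1)–(T3) still hold.

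The terms $u\cdot u$, $(u\cdot x)\cdot u$, $(u\cdot y)\cdot u$ and $(x\cdot z)\cdot y$ have value $1$. So every finite model sends $x$, $y$ and then $z$ to the identity. Thus $T$ is collapsing, and Propositions 4–7 apply to $G_T$. ∎

**Theorem 15.** *It is undecidable whether a given regular tree language is accepted by a nondeterministic tree-walking automaton. This holds even for complements of the sets $K(G)$ with $G$ reversible.*

*Proof.* If $T$ is embeddable, the complement of $K(G_T)$ is accepted, by Proposition 2. Whenever that complement is accepted, a single walking automaton recognizes $K(G_T)$. Propositions 4 and 7 exclude this when $T$ is collapsing. Apply Proposition 1 and Slobodskoi's theorem. ∎

## 8 Concluding Remarks

Reversible and noncounting automata together account for all finite-state behaviour on words. For the structures of context-free grammars they do not. With groups as the reversible components, one cannot even decide which reversible grammars decompose, although these grammars can be learned from positive structural examples. We have not settled whether decomposability is decidable when all reversible automata are admitted. Our results also say nothing about decomposing noncounting automata into still simpler ones, which is the part of the Krohn–Rhodes programme emphasized in [BSW12].

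We close with related work. Bojańczyk and Colcombet [BC06, BC08] proved that tree-walking automata cannot be determinized and do not accept all regular tree languages. The use of homogeneous patterns, and the idea of finding depth-first traversals inside them, are theirs. Lemmas 3 and 8 adapt these ideas. The extraction of a finite group from a nondeterministic automaton in Section 6.3 is what we add.

Following Kopczyński [Kop16], Bojańczyk [Boj17] showed that separation of two regular tree languages by a deterministic tree-walking automaton is undecidable. He pointed out that his argument depends both on determinism and on having two languages. Theorem 15 needs neither.

The closest reduction is that of [XML26], which derives the undecidability of XML streamability from solving equations $ab=c$ in finite groups. It concerns a single word automaton reading a bracketed tree, whereas Theorem 13 must exclude cascades of every length and with much stronger components. The undecidability of embedding partial Latin squares in finite groups is due to Hirsch and Jackson [HJ12]. The device of tying a word to a central involution appears in Slofstra's work [Slof19].

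## References

[BC06] M. Bojańczyk and T. Colcombet. Tree-walking automata cannot be determinized. *Theoretical Computer Science* 350, 2006.

[BC08] M. Bojańczyk and T. Colcombet. Tree-walking automata do not recognize all regular languages. *SIAM Journal on Computing* 38, 2008.

[Boj17] M. Bojańczyk. It is undecidable if two regular tree languages can be separated by a deterministic tree-walking automaton. arXiv:1703.04997, 2017.

[BSW12] M. Bojańczyk, H. Straubing and I. Walukiewicz. Wreath products of forest algebras, with applications to tree logics. *Logical Methods in Computer Science* 8, 2012.

[BW15] M. R. Bridson and H. Wilton. The triviality problem for profinite completions. *Inventiones Mathematicae* 202, 2015.

[CGM78] S. Crespi-Reghizzi, G. Guida and D. Mandrioli. Noncounting context-free languages. *Journal of the ACM* 25, 1978.

[HJ12] R. Hirsch and M. Jackson. Undecidability of representability as binary relations. *Journal of Symbolic Logic* 77, 2012.

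[Kop16] E. Kopczyński. Invisible pushdown languages. *Proceedings of LICS*, 2016.

[KR65] K. Krohn and J. Rhodes. Algebraic theory of machines I. *Transactions of the American Mathematical Society* 116, 1965.

[Sak92] Y. Sakakibara. Efficient learning of context-free grammars from positive structural examples. *Information and Computation* 97, 1992.

[Slo81] A. M. Slobodskoi. Undecidability of the universal theory of finite groups. *Algebra i Logika* 20, 1981.

[Slof19] W. Slofstra. The set of quantum correlations is not closed. *Forum of Mathematics, Pi* 7, 2019.

[XML26] XML-streamability is undecidable. arXiv:2612.19827, 2026.
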